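# High-order semi-Lagrangian schemes without a maximum principle for a price formation MFG model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The semi-Lagrangian scheme of Ashrafyan and Gomes for a one-dimensional price formation mean-field game uses piecewise linear interpolation. We ask what happens to its weak solutions, defined by a variational inequality on nonnegative densities, when the basis functions change sign. We prove that no stability condition is needed. Consider $C^2$ data, a uniformly convex trading cost, a large enough computational interval, and any continuous, compactly supported interpolating kernel that reproduces quadratics. Weak solutions exist, and their costs, prices and densities converge when the time step $h$ and the space step $\rho$ satisfy $h+\rho^2/h\to0$. The kernel may be von Neumann unstable, and the potentials may be nonconvex. For smooth convex data, $\rho=O(h)$, and a smooth kernel of degree $r$, the spatial error in the cost is $O(h^r)$. If also $r\ge4$, the price is second-order accurate. With a nonnegative kernel, the cost is in general only first-order accurate.

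## 1. Introduction

This paper concerns the approximation of first-order mean-field games (MFGs) by schemes that have no maximum principle. We work with the price model of Gomes and Saúde [13], in which a continuum of agents trades a commodity with a prescribed supply.

**Problem 1.** Given a Hamiltonian $H$, a terminal cost $\bar u$, a probability density $\bar m$ and a supply $Q$, find $u$ and $m\geq0$ on $\mathbb R\times[0,T]$ and a price $\varpi$ on $[0,T]$ such that
$$
\begin{cases}
-u_t+H(x,\varpi+u_x)=0, & u(\cdot,T)=\bar u,\\
m_t-\big(D_pH(x,\varpi+u_x)\,m\big)_x=0, & m(\cdot,0)=\bar m,\\
-\int D_pH(x,\varpi+u_x)\,m\,dx=Q(t).
\end{cases}
$$

Ashrafyan and Gomes [2] discretized Problem 1 by a semi-Lagrangian (SL) scheme with piecewise linear interpolation, in the spirit of [6]. They showed that the scheme is a monotone operator on the cone $m\ge0$. Following [10], they defined weak solutions by the associated variational inequality. For convex data, they proved weak subsequential convergence when $\rho^2/h\to0$.

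Two kinds of monotonicity enter that argument. The a priori bounds come from order preservation, which requires nonnegative basis functions. The monotonicity of the operator does not use their sign. Weak solutions therefore make sense for any interpolation rule. *For which rules do they converge?*

We show that consistency is enough. Let the interpolating kernel be continuous, compactly supported and exact on polynomials of degree $r$. Under the assumptions of Section 3, which include $\bar m\in C_c^{\max(r,2)}$, we prove the following.

- Weak solutions exist. If $r\ge2$, their costs, prices and densities converge as $h+\rho^2/h\to0$, without convexity of the potentials. For $\rho\simeq h$, the error in the cost is $O(h^{2r/(r+2)})$, even if $u_x$ has shocks (Theorem 7.3). This exceeds first order for every cubic Lagrange rule.
- For smooth convex data, a kernel in $C^{r-1,1}$ and $\rho=O(h)$, the spatial error in the cost is $O(h^r)$. The cell averages of the price, and the density tested against smooth functions, are approximated to order $h^2+h^{r/2}$ (Theorem 7.4).
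- In a smooth convex example with $\rho=h$, every nonnegative kernel has a cost error of at least $ch$ (Proposition 8.1).

The main tool is a maximum principle in the mean (Proposition 5.3). An agent may always move exactly onto a node, where the interpolation rule plays no role. This option bounds the total oscillation of a discrete subsolution along each characteristic, and that bound replaces linear stability.

The classical theory for Hamilton–Jacobi equations requires order preservation [3]. High-order schemes are usually treated by keeping them close to a monotone one, through large Courant numbers [11], filters [18], or local comparison [4]. For second-order MFGs, a high-order scheme was proposed in [5], with a convergence proof for its Fokker–Planck part. A particle scheme of first order in time for displacement monotone games was analyzed in [17]. For Problem 1, a dual principle for the price appears in [19], and [12] solves the variational inequality of an upwind scheme on a fixed grid.

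The closest works in spirit concern dynamic optimal transport. Lavenant [16] proved qualitative convergence for a broad class of convex discretizations. Ishida and Lavenant [14] obtained rates by maximizing over subsolutions of a monotone scheme, and noted that higher-order schemes do not automatically improve their result. Maximizing over subsolutions is also the basis of approximate linear programming [9]. We know of no earlier convergence theorem for a coupled first-order MFG discretized by an SL scheme with sign-changing weights.

Our results concern weak solutions, which are obtained by solving a convex program. We make no claim about the backward–forward iteration of [2] for such kernels. We estimate $u$ only weakly and at the initial time, and we do not claim that the rates for $r\geq2$ are sharp.

Sections 2–4 describe the model, the assumptions and the scheme. Section 5 contains the estimates, Section 6 proves existence, and Section 7 proves convergence. Section 8 gives examples.

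## 2. Background

We first recall the control problem behind Problem 1. The facts in this section are standard under Assumptions 1–3 below. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(0,T)$.

Given $\varpi\in L^2$, an agent chooses an asset path $X\in H^1(0,T)$ and pays
$$
J(X;\varpi)=\int_0^T\big(l_0(\dot X)+\varpi\dot X+V(X)\big)\,dt+\bar u(X(T)).
$$
The Hamiltonian is $H(x,p)=\sup_\alpha\{-p\alpha-l_0(\alpha)\}-V(x)$. Let $U[\varpi](x)=\min_{X(0)=x}J(X;\varpi)$ and $\gamma=(l_0')^{-1}$. Minimizers satisfy
$$
\dot X=\gamma(-\varpi-p),\qquad p(t)=\int_t^TV'(X)\,ds+\bar u'(X(T)). \tag{2.1}
$$

Translating paths shows that $U[\varpi]$ is Lipschitz and semiconcave, uniformly in $\varpi$. At points of differentiability, $p(0)=U[\varpi]'(x)$. Hence the minimizer $X(\cdot,x)$ is unique for almost every $x$. The demand and the dual functional are
$$
q[\varpi]=\int\dot X(\cdot,x)\,\bar m(x)\,dx,\qquad D(\varpi)=\int U[\varpi]\,\bar m\,dx-(\varpi,Q).
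$$
The balance condition reads $q[\varpi]=Q$.

## 3. Main assumptions

Fix an integer $r\ge1$. Assumptions 1–4 are in force throughout.

**Assumption 1.** $l_0\in C^2(\mathbb R)$ and $\kappa\le l_0''\le\kappa^{-1}$ for some $\kappa>0$.

**Assumption 2.** $V,\bar u\in C^2(\mathbb R)$ have bounded first and second derivatives, and $Q\in C^1([0,T])$.

**Assumption 3.** $\bar m\in C^{\max(r,2)}(\mathbb R)$ is a probability density supported in $[-\bar R,\bar R]$.

**Assumption 4.** The kernel $\beta$ is continuous and supported in $[-\sigma,\sigma]$. It satisfies $\beta(j)=\delta_{0j}$ for $j\in\mathbb Z$, and
$$
\sum_jP(j)\beta(s-j)=P(s)\quad\text{for every polynomial $P$ of degree at most $r$.}
$$

A kernel of degree $r\geq2$ is also of degree $2$. For convergence alone, $\bar m\in C^2$ therefore suffices, as in [2]. The next assumption is used only where stated.

**Assumption 5.** $V$ and $\bar u$ are convex. The functions $l_0,V,\bar u$ are in $C^{r+2}$, with bounded derivatives of orders $2,\dots,r+2$. Moreover, $Q\in C^2$ and $\beta\in C^{r-1,1}$.

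Constants $C,c>0$ never depend on the mesh. The following lemma identifies the limit. For quadratic $l_0$, the dual characterization is that of [19].

**Lemma 3.1.** *$D$ has a maximizer $\varpi^*$. It is Lipschitz, it satisfies $q[\varpi^*]=Q$, and, with $W=D(\varpi^*)$,*
$$
D(\varpi)\le W-c\|\varpi-\varpi^*\|^2\qquad\text{for all }\varpi\in L^2. \tag{3.1}
$$

*Proof.* If $\zeta(0)=0$, the second variation of $J$ in the direction $\zeta$ is at most $C\|\dot\zeta\|^2$. Take $\dot\zeta=-\xi/C$ and use $X(\cdot,x)+\zeta$ as a competitor at the price $\varpi+\xi$. This gives
$$
D(\varpi+\xi)\le D(\varpi)+(\xi,q[\varpi]-Q)-c\|\xi\|^2. \tag{3.2}
$$
Thus $D$ is concave and upper semicontinuous, and $-D$ is coercive. Hence a maximizer exists.

Unique minimizers are stable under perturbations of the price, so $q$ is continuous by (2.1) and dominated convergence. Apply (3.2) at $\varpi^*+s\xi$ with increment $-s\xi$, and let $s\downarrow0$. We obtain $q[\varpi^*]=Q$, and (3.1) follows.

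Finally, $\int\gamma(-\varpi^*(t)-p(t,x))\bar m\,dx=Q(t)$. Since $\kappa\le\gamma'\le\kappa^{-1}$ and $p$ is uniformly Lipschitz in $t$, the price is Lipschitz. ∎

Let $u^*$ and $X^*$ be the value function and the optimal paths at the price $\varpi^*$, and let $m^*(t)=X^*(t,\cdot)_\#\bar m$. The triplet $(u^*,m^*,\varpi^*)$ is the equilibrium solution of Problem 1. The number $W$ is its total cost, excluding payments.

## 4. Discretization

We now write the scheme of [2] for a general kernel. Let $h=T/N\le1$, $t_k=kh$, $0<\rho\le1$ and $x_j=j\rho$. For a function $f$ and a measure $\nu$, set
$$
\beta_j(x)=\beta(x/\rho-j),\qquad I[f]=\sum_jf(x_j)\beta_j,
$$
$$
\Pi\nu=\sum_j\Big(\int\beta_j\,d\nu\Big)\delta_{x_j},\qquad f^\rho=\rho\sum_jf(x_j)\delta_{x_j}.
$$
We write $\langle\nu,f\rangle=\int f\,d\nu$, and $|\nu|$ for the mass of a nonnegative measure. Then
$$
\langle\Pi\nu,f\rangle=\langle\nu,I[f]\rangle,\qquad \|I[f]-f\|_\infty\le C\rho^{r+1}\|f^{(r+1)}\|_\infty.
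$$

Fix $R\ge R_0$, where $R_0$ depends only on the data and is specified in Section 5.2. The grid and the set of admissible arrival points are
$$
G=\rho\mathbb Z\cap[-R,R],\qquad Y=\{y:\beta_j(y)=0\text{ whenever }x_j\notin G\}.
$$
The set $Y$ is compact, and it contains $G$ and $[-R+\sigma\rho,R-\sigma\rho]$. We identify $\varpi\in\mathbb R^N$ with a step function on $[0,T]$.

### 4.1. Hamilton–Jacobi equation

We use trapezoidal weights for the potential: $V_0=V/2$, $V_k=V$ for $k\geq1$, and $g=\bar u+hV/2$. Set
$$
c_k(x,y)=h\,l_0\Big(\frac{y-x}h\Big)+\varpi_k(y-x)+hV_k(x),
$$
$$
S_k(x)=\min_{y\in Y}\{c_k(x,y)+I[u_{k+1}](y)\}\quad(k<N),\qquad S_N=g.
$$
For functions $u_k$ and nonnegative measures $m_k$ on $G$, we require
$$
u_k\le S_k\ \text{ on }G,\qquad u_k=S_k\ \text{ on }\operatorname{supp}m_k,\qquad 0\le k\le N. \tag{4.1}
$$
A pair $(u,\varpi)$ that satisfies the inequalities in (4.1) is a *subsolution*. Subsolutions form a convex set.

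### 4.2. Continuity equation

As in [2], we allow relaxed controls. Let $\mu_k$ be a nonnegative measure on $G\times Y$ with marginals $m_k$ and $\nu_k$. We require
$$
m_0=\hat m:=\bar m^\rho/|\bar m^\rho|,\qquad m_{k+1}=\Pi\nu_k. \tag{4.2}
$$
There is no limiter, and mass is conserved exactly.

### 4.3. Balance condition

With $Q_k$ the average of $Q$ over $[t_k,t_{k+1}]$, we require
$$
\int(y-x)\,d\mu_k=hQ_k. \tag{4.3}
$$

**Problem 2.** Find $m\ge0$, $u$, $\varpi$ and $\mu\geq0$ that satisfy (4.1)–(4.3), with each $\mu_k$ concentrated on pairs $(x,y)$ for which $y$ attains $S_k(x)$.

Proposition 7.1 shows that these are the weak solutions induced by monotonicity. The endpoint weights and the averaged supply are $O(h)$ changes to [2], which give second order in time.

Call $(m,\mu)$ *feasible* if it is nonnegative and satisfies (4.2) and (4.3). Its cost is
$$
\mathcal C=\sum_kh\int\Big(l_0\Big(\frac{y-x}h\Big)+V_k(x)\Big)d\mu_k+\langle m_N,g\rangle .
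$$
For any price $\varpi$ and any functions $\phi_k$, telescoping gives
$$
\begin{aligned}
\mathcal C={}&\langle\hat m,\phi_0\rangle-(\varpi,Q)+\langle m_N,g-\phi_N\rangle\\
&+\sum_k\int\big(c_k(x,y)+I[\phi_{k+1}](y)-\phi_k(x)\big)d\mu_k.
\end{aligned} \tag{4.4}
$$
Consequently, all solutions of Problem 2 have the same cost
$$
W_{\rho,h}=\max\{\langle\hat m,u_0\rangle-(\varpi,Q):(u,\varpi)\text{ is a subsolution}\}, \tag{4.5}
$$
and each of them attains this maximum.

## 5. Some properties and estimates

We first prove a substitute for the maximum principle. We then collect estimates for the problem that is discrete in time only.

### 5.1. A maximum principle in the mean

In this subsection, a node is any point of $\rho\mathbb Z$. We consider maps $y_0,\dots,y_{N-1}$ of $\mathbb R$ and a small length $\ell$, in one of two situations.

- **(F1)** Each $y_k$ is a translation, and $\ell=\rho$.
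- **(F2)** $\beta\in C^{r-1,1}$, $\ell=\Lambda h$ for a fixed $\Lambda$, $\rho\le\ell$, and $\|y_k'-1\|_{C^r}\le\ell$.

Let $X_0$ be the identity and $X_{k+1}=y_k\circ X_k$. The chain rule and Gronwall's inequality give $X_k'\ge c$ and $\|X_k'\|_{C^r}\le C$.

The first lemma is a consistency estimate in flux form. The joint role of the moments and the smoothness of a kernel is known from remeshed particle methods [7].

**Lemma 5.1.** *Let $f\in C_c^r$, let $M=\|f\|_{C^r}$, and let $y$ be one of the maps $y_k$.*

*(i) The measure $f^\rho-\Pi f$ is supported within $\sigma\rho$ of $\operatorname{supp}f$. Its weights are bounded by $CM\rho^{r+1}$.*

*(ii) There are numbers $F_j$ with $|F_j|\le CM\rho\ell^r$, which vanish unless $x_j$ is within $C\rho$ of $y(\operatorname{supp}f)$, such that every function $e$ on the nodes satisfies*
$$
\langle\Pi f,I[e]\circ y\rangle-\langle\Pi(y_\#f),e\rangle=\sum_jF_j\big(e(x_{j+1})-e(x_j)\big).
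$$

*Proof.* For $n\le r$, Assumption 4 gives $\sum_j(s-j)^n\beta(s-j)=\delta_{0n}$. Integrating over $[0,1]$, we get $\int s^n\beta\,ds=\delta_{0n}$. Taylor's formula then yields (i).

The left side in (ii) equals $\int(I[\psi]-\psi)f\,dx$, where $\psi=I[e]\circ y$. It involves finitely many values of $e$ and vanishes on constants. Hence it has the stated form, and $F_j$ is its value at $e=\mathbf 1_{\{x>x_j\}}$. For this $e$,
$$
\psi=B\Big(\frac{y-x_j}\rho\Big),\qquad B(s)=\sum_{i\ge1}\beta(s-i).
$$
The function $B$ is constant on each side of a bounded interval. Thus $I[\psi]-\psi$ is supported within $C\rho$ of $z=y^{-1}(x_j)$, which proves the claim on supports.

Put $x=z+\rho t$. The nodes become a translate $\Gamma$ of $\mathbb Z$. Let $E[\cdot]$ denote interpolation on $\Gamma$ minus the identity. Then
$$
F_j=\rho\int E\big[B(\cdot+\theta(\cdot))\big](t)\,f(z+\rho t)\,dt,\qquad\theta(t)=\frac{y(z+\rho t)-x_j}\rho-t .
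$$
For $\psi\in C_c$ and $\deg P\le r$, the moment identities give
$$
\int E[\psi]P=\sum_\Gamma\psi P-\int\psi P. \tag{5.1}
$$
For $\psi=\beta(\cdot+s)$, both terms on the right equal $P(-s)$.

Now $B(\cdot+1)-B=\beta$, and $E$ commutes with unit shifts. Every polynomial of degree less than $r$ is a first difference of one of degree at most $r$. Shifting the variable of integration, we obtain
$$
\int E[B(\cdot+s)]\,P=0\qquad(s\in\mathbb R,\ \deg P<r). \tag{5.2}
$$

Replace $f(z+\rho t)$ by its Taylor polynomial $P_f$ of degree $r-1$. This changes $F_j$ by $O(M\rho^{r+1})$. In case (F1), $\theta=0$, and (5.2) completes the proof.

In case (F2), differentiate (5.2) in $s$ and use (5.1). This gives
$$
\sum_\Gamma B^{(n)}P=\int B^{(n)}P\qquad(1\le n<r,\ \deg P<r). \tag{5.3}
$$
We have $|\theta(t)|\le\ell|t|$ and $|\theta^{(i)}|\le\ell^i$ for $1\le i\le r$. Hence
$$
B(t+\theta)=\sum_{n<r}\frac{B^{(n)}(t)\,\theta^n}{n!}+O(\ell^r),
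$$
with a remainder supported in a fixed bounded set.

The term $n=0$ contributes nothing, by (5.2). For $n\ge1$, formula (5.1) turns the contribution into the quadrature error of $B^{(n)}\theta^nP_f/n!$. By Leibniz's rule, $(\theta^nP_f)^{(r)}=O(M\ell^r)$ on the support of $B^{(n)}$. By (5.3), the quadrature error is therefore $O(M\ell^r)$. ∎

Next, we remove a thin layer from a density while keeping it smooth. This layer will absorb the consistency error, even next to the vacuum. Fix $\chi\in C^\infty$, positive on $(-1,1)$ and zero elsewhere, with $\sum_{a\in\mathbb Z}\chi(\cdot-a)=1$. For $w>0$, set
$$
\chi_a=\chi(\cdot/w-a),\qquad\Omega_a=[(a-1)w,(a+1)w].
$$

**Lemma 5.2.** *There is $C_0\geq1$, depending only on $r$ and $\chi$, with the following property. Suppose that $0\le f\in C_c^r$, $\|f\|_{C^r}\le1$ and $C_0\rho\le w\le1$. Then $f=\tilde f+\sum_as_a$, where*

- *$\tilde f\ge0$ and $\|\tilde f\|_{C^r}\le C_0$;*
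- *$s_a\ge0$ is supported in $\Omega_a$, and $|s_a^\rho|\le w^{r+1}$;*
- *the intervals $\Omega_a$ with $|s_a^\rho|=w^{r+1}$ cover $\operatorname{supp}\tilde f$.*

*Proof.* Let $M_a=|(f\chi_a)^\rho|$ and $\lambda_a=\min\{1,w^{r+1}/M_a\}$, with $\lambda_a=1$ if $M_a=0$. Set $s_a=\lambda_af\chi_a$ and $\tilde f=\sum_a(1-\lambda_a)f\chi_a$. Only the $C^r$ bound needs proof.

Let $P$ be the Taylor polynomial of $f$ at $aw$ of degree $r-1$. For $j\le r$, we have $w^j|(f-P)^{(j)}|\le w^r$ on $\Omega_a$. Equivalence of norms on polynomials gives
$$
\max_j\max_{\Omega_a}w^j|P^{(j)}|\le Cw^{-1}\int|P|\chi_a .
$$
If $\rho/w$ is small, we may replace the integral by its Riemann sum, since the error is absorbed by the left side. Therefore $w^j|f^{(j)}|\le C(M_a/w+w^r)$ on $\Omega_a$.

Multiplying by $\lambda_a$ and using Leibniz's rule, we obtain $|s_a^{(j)}|\le Cw^{r-j}\le C$. The intervals $\Omega_a$ have bounded overlap, so the bound on $\tilde f$ follows. ∎

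**Proposition 5.3.** *There are $K,C,\ell_0>0$, depending only on $\beta,r,T,\Lambda$, such that the following holds for $\ell\le\ell_0$. Let $\Omega$ be a compact interval of length $|\Omega|\ge\ell$, and let $\tau\ge0$. Let $e_0,\dots,e_N$ be functions on the nodes, with $e_N\le0$. For each $k<N$ and each node $x$ within $K\ell$ of $X_k(\Omega)$, suppose that*
$$
e_k(x)\le I[e_{k+1}](y_k(x)), \tag{5.4}
$$
$$
e_k(x)\le e_{k+1}(x')+\tau\quad\text{for all nodes $x'$ with }|x'-y_k(x)|\le K\ell. \tag{5.5}
$$
*Then every nonnegative $f\in C^r(\mathbb R)$ supported in $\Omega$ satisfies*
$$
\langle f^\rho,e_0\rangle\le C\|f\|_{C^r}|\Omega|\,\ell^rN\tau .
$$

Condition (5.5) alone gives $e_0\le N\tau$ on $\Omega$. The proposition gains a factor $\ell^r$ in the mean, with no a priori bound on $e$.

*Proof.* Normalize $\|f\|_{C^r}=1$, and apply Lemma 5.2 with $w=K_0\ell$. We choose constants in the order $K_1$, $K_0$, $K$, $\ell_0$.

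**Step 1. Oscillation along tubes.** For a node $z$ within $\rho$ of $\Omega$, let $\mathcal T_k(z)$ be the set of nodes within $K_1\rho$ of $X_k(z)$. Let $\underline e_k$ and $\overline e_k$ be the minimum and maximum of $e_k+k\tau$ on $\mathcal T_k(z)$.

Since $y_k'\le2$, for $K$ large (5.5) applies to every pair in $\mathcal T_k(z)\times\mathcal T_{k+1}(z)$. It also applies from any node $x$ with $|x-z|\le3w$ to any point of $\mathcal T_1(z)$. Hence
$$
e_0(x)\le\underline e_1\le\overline e_1\le\underline e_2\le\dots\le\underline e_N\le\overline e_N\le N\tau .
$$
Put $v=N\tau-e_0$, and let $v_*(z)$ be the minimum of $v$ over the nodes within $3w$ of $z$. Then $v_*\ge0$. In particular, $v\ge0$ at the nodes of $\Omega$.

Let $o_k(z)$ be the diameter of the set $e_k(\mathcal T_k(z))\cup e_{k+1}(\mathcal T_{k+1}(z))$. Since $o_k\le\overline e_{k+1}-\underline e_k+\tau$, the chain of inequalities gives
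$$
\max_{1\le k\le N}\max_{\mathcal T_k(z)}|e_k|+\sum_{k=1}^{N-1}o_k(z)\le3\big(v_*(z)+N\tau\big). \tag{5.6}
$$

**Step 2. Transport of $\tilde f$.** Let $f_k=(X_k)_\#\tilde f$ and $d_k=f_k^\rho-\Pi f_k$. Then $f_k\ge0$ and $\|f_k\|_{C^r}\le C$. Integrate (5.4) against $f_k^\rho$, apply Lemma 5.1(ii), and sum over $k$. Since $\langle f_N^\rho,e_N\rangle\le0$,
$$
\begin{aligned}
\langle\tilde f^\rho,e_0\rangle\le{}&\langle d_0,I[e_1]\circ y_0\rangle-\langle d_N,e_N\rangle+\sum_{k=1}^{N-1}\langle d_k,I[e_{k+1}]\circ y_k-e_k\rangle\\
&+\sum_{k=0}^{N-1}\sum_jF_{k,j}\big(e_{k+1}(x_{j+1})-e_{k+1}(x_j)\big).
\end{aligned}
$$

Let $Z$ be the set of nodes within $\rho$ of $\operatorname{supp}\tilde f$. Each node that carries a weight of $d_k$, or a coefficient $F_{k-1,j}$, lies within $C\rho$ of $X_k(z)$ for some $z\in Z$. Choose $K_1$ so that all values of $e$ multiplying that weight or coefficient are taken in the tube of $z$.

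A tube has boundedly many nodes at each time. Also, $\sum_j\beta_j=1$ and $\sum_j|\beta_j|\le C$, so $|I[e_{k+1}]\circ y_k-e_k|\le Co_k(z)$ at the nodes in question. Lemma 5.1 and (5.6) now give
$$
\langle\tilde f^\rho,e_0\rangle\le C_1\rho\ell^r\sum_{z\in Z}\big(v_*(z)+N\tau\big). \tag{5.7}
$$
Neither $K_1$ nor $C_1$ depends on $K_0$.

**Step 3. Absorption.** Each $z\in Z$ is within $\rho$ of an interval $\Omega_a$ with $|s_a^\rho|=w^{r+1}$. All points of that interval are within $3w$ of $z$, so $\langle s_a^\rho,v\rangle\ge w^{r+1}v_*(z)$.

Each index $a$ serves at most $5w/\rho$ nodes $z$. Moreover, $\langle s_a^\rho,v\rangle\ge0$ for all $a$. Thus
$$
\sum_a\langle s_a^\rho,e_0\rangle\le N\tau\sum_a|s_a^\rho|-\frac{\rho w^r}5\sum_{z\in Z}v_*(z).
$$
Choose $K_0\ge C_0$ with $K_0^r\ge5C_1$, and add (5.7). The terms containing $v_*$ have a nonpositive sum. We conclude because $\sum_a|s_a^\rho|\le C|\Omega|\ell^r$ and $\rho\,\#Z\le C|\Omega|$. ∎

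We apply this to compare any subsolution with the cost of a given policy.

**Corollary 5.4.** *Let $(u,\varpi)$ be a subsolution. Let $y_k$, $\Omega$ and $f$ be as above, with $X_k(\Omega)\subset[-R+1,R-1]$ for all $k$. Suppose that the functions $\phi_k$ are $L$-Lipschitz, that $\|I[\phi_k]-\phi_k\|_\infty\le\eta$, and that*
$$
\phi_N\ge g,\qquad\phi_k(x)\ge c_k(x,y_k(x))+\phi_{k+1}(y_k(x)),\qquad|\partial_yc_k(x,y_k(x))|\le L .
$$
*Then, for small $\ell$ and with $C$ depending also on $L$,*
$$
\langle f^\rho,u_0-\phi_0\rangle\le N\eta\,|f^\rho|+C\|f\|_{C^r}|\Omega|\,\ell^r\Big(\frac\ell h+\frac{\ell^2}{h^2}\Big).
$$

*Proof.* Set $e_k=u_k-\phi_k-(N-k)\eta$ on $G$, and $e_k=0$ elsewhere. For small $\ell$, the nodes $x,x'$ in (5.4)–(5.5) lie in $G$, and $y_k(x)\in Y$. The choice $y=y_k(x)$ in $S_k(x)$ gives (5.4).

Since $I[u_{k+1}](x')=u_{k+1}(x')$, the choice $y=x'$ gives (5.5) with
$$
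\tau=2LK\ell+\frac{(K\ell)^2}{2\kappa h}.
$$
Apply Proposition 5.3. ∎

### 5.2. The time-discrete problem

For $\varpi\in\mathbb R^N$, define $U_k=U_k[\varpi]$ and $D_h$ by
$$
U_N=g,\qquad U_k(x)=\min_{y\in\mathbb R}\{c_k(x,y)+U_{k+1}(y)\},\qquad D_h(\varpi)=\int U_0\,\bar m\,dx-(\varpi,Q).
$$
By translation of paths, there is $L$, independent of $h$ and $\varpi$, such that $U_k$ is $L$-Lipschitz and $U_k-Lx^2/2$ is concave. Optimal steps therefore satisfy $|\partial_yc_k|\le L$.

Let $\tilde\varpi\in\mathbb R^N$ be the vector of cell averages of $\varpi^*$, and let
$$
\mathcal B=\{\varpi\in\mathbb R^N:\|\varpi-\tilde\varpi\|\le1\}.
$$
For $\varpi\in\mathcal B$, optimal velocities are bounded in $L^2$. Thus optimal paths have length at most some $R_1$, and $\varpi\mapsto U_0[\varpi](x)$ is uniformly Lipschitz on $\mathcal B$. We take $R_0=\bar R+R_1+\|Q\|_{L^1}+3$.

**Lemma 5.5.** *We have $|U_0[\tilde\varpi]-U[\varpi^*]|\le Ch^2$. Moreover, $U_0[\varpi]\le U[\varpi]+Ch^2$ for $\varpi\in\mathcal B$.*

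*Proof.* For a path $\bar X$ that is affine on each time cell, the trapezoidal error in $\int V(\bar X)$ is at most $Ch^2\|\dot{\bar X}\|^2$. Also, $(\varpi^*,\dot{\bar X})=(\tilde\varpi,\dot{\bar X})$. Hence $U[\varpi^*]\le U_0[\tilde\varpi]+Ch^2$.

Conversely, let $X$ be a continuous-time minimizer for $\varpi^*$ or for $\varpi\in\mathcal B$. By (2.1), $|\ddot X|\le C$ on each cell. Replacing $X$ by its piecewise affine interpolant changes $\int V(X)$ by $O(h^2)$. By Jensen's inequality, it does not increase $\int l_0(\dot X)$.

For a step price, the payment is unchanged. For $\varpi^*$, it changes by $(\tilde\varpi-\varpi^*,\dot X)$. This is $O(h^2)$ because $\varpi^*$ and $\dot X$ are Lipschitz. ∎

**Lemma 5.6.** *Suppose that Assumption 5 holds.*

*(i) The functions $U_k$ are convex, and their derivatives of orders $1,\dots,r+2$ are bounded. The optimal maps $y_k$ satisfy $\|y_k'-1\|_{C^r}\le Ch$. These bounds are uniform in $\varpi$.*

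*(ii) Time-discrete optimal paths at the price $\tilde\varpi$ are within $Ch^2$ of $X^*(t_k,x)$. Moreover,*
$$
D_h(\varpi)\le D_h(\tilde\varpi)+Ch^4-c\|\varpi-\tilde\varpi\|^2\qquad(\varpi\in\mathbb R^N). \tag{5.8}
$$

*Proof.* (i) Infimal convolution preserves convexity. The optimality and envelope conditions are
$$
y_k=x+h\gamma\big(-\varpi_k-U_{k+1}'(y_k)\big),\qquad U_k'=U_{k+1}'\circ y_k+hV_k' .
$$
They propagate $C^{r+2}$ regularity and give $0<y_k'\le1$. Put $M_{n,k}=\|U_k^{(n)}\|_\infty$. Then $M_{2,k}\le M_{2,k+1}+Ch$, so $M_{2,k}\le C$ and $|y_k'-1|\le Ch$.

Let $3\le n\le r+2$, and assume the bounds of lower order. Differentiate both conditions $n-1$ times. The derivatives of $\gamma$ are bounded, and the highest derivatives enter linearly. Hence
$$
\|y_k^{(n-1)}\|_\infty\le Ch(1+M_{n,k+1}),\qquad M_{n,k}\le(1+Ch)M_{n,k+1}+Ch .
$$
Gronwall's inequality closes the induction.

(ii) The implicit function theorem, applied to the balance condition, gives $\varpi^*\in C^2$. By (2.1), the first three time derivatives of $X^*$ are bounded.

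Let $\xi_k=X^*(t_k,x)$ and $\alpha_k=(\xi_{k+1}-\xi_k)/h$. The $L^2$ gradient of the time-discrete cost at $\alpha$ has components
$$
l_0'(\alpha_k)+\tilde\varpi_k+h\sum_{j=k+1}^{N-1}V'(\xi_j)+\frac h2V'(\xi_N)+\bar u'(\xi_N).
$$
By the midpoint rule, this is within $Ch^2$ of $l_0'(\dot X^*)+\varpi^*+p$ evaluated at $t_k+h/2$. The latter vanishes by (2.1).

The cost is $\kappa$-convex, so its minimizer is within $Ch^2$ of $\alpha$ in $L^2$. This proves the claim on paths. Since $\int\alpha_k\bar m\,dx=Q_k$, the time-discrete demand at $\tilde\varpi$ is within $Ch^2$ of $(Q_k)$. The proof of (3.2) applies to $D_h$, and Young's inequality gives (5.8). ∎

## 6. Existence of solutions

For a sign-changing kernel, a forward sweep can produce negative masses. We therefore use linear programming duality in place of the fixed point argument of [2].

**Proposition 6.1.** *If $\bar m^\rho\neq0$, then Problem 2 has a solution.*

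*Proof.* Consider nonnegative measures $(\mu_0,\dots,\mu_{N-1},m_N)$, with $\mu_0$ carried by $\operatorname{supp}\hat m\times Y$. Write (4.2)–(4.3) as a finite linear system $\mathcal M(\mu,m_N)=b$. Let $\mathcal K$ be the cone of attainable right-hand sides, and let $v(b')$ be the least cost for $b'\in\mathcal K$.

The vector $b'$ determines the masses of all the measures. By weak compactness, $v(b')$ is finite and attained. The function $v$ is convex and positively homogeneous.

We claim that $b$ lies in the relative interior of $\mathcal K$. Set $n_0=\hat m$. By the choice of $R_0$, for each $k\ge1$ there is a strictly positive probability $n_k$ on $G$ with mean $\langle\hat m,x\rangle+h\sum_{j<k}Q_j$. Then $\mu_k=n_k\otimes n_{k+1}$, $m_N=n_N$ is feasible, and it charges every allowed pair of nodes.

By Assumption 4, $\mathcal M$ takes the same value on $\delta_{(x,y)}$ as on $\sum_j\beta_j(y)\delta_{(x,x_j)}$. Hence small signed perturbations of the node weights fill a neighborhood of $b$ in the span of $\mathcal K$. This proves the claim.

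It follows that $v$ has a subgradient $\zeta$ at $b$. By homogeneity, $\zeta\cdot b'\le v(b')$ on $\mathcal K$, with equality at $b$. Write $\zeta=(u,-\varpi)$, and set $u_0=S_0$ outside $\operatorname{supp}\hat m$.

Testing with Dirac masses shows that $(u,\varpi)$ is a subsolution. Equality at $b$ says that an optimal $(m,\mu)$ has cost $\langle\hat m,u_0\rangle-(\varpi,Q)$. The remaining terms of (4.4), with $\phi=u$, are nonnegative, so they vanish. This gives (4.1) and the condition on the support of $\mu$. ∎

## 7. Monotonicity

We now identify Problem 2 with the variational inequality of [2] and prove the convergence theorems.

### 7.1. Multivalued map

For $\mathbf w=(m,u,\varpi)$ with $m\ge0$, let $A[\mathbf w]$ be the set of vectors
$$
\Big(S_k-u_k,\quad m_k-\Pi\nu_{k-1},\quad hQ_k-\int(y-x)\,d\mu_k\Big).
$$
Here $\mu_k$ is any nonnegative measure on minimizing pairs with first marginal $m_k$, and $\Pi\nu_{-1}$ stands for $\hat m$. This is the operator of [2], with the initial and terminal conditions included as rows. We call $\mathbf w$ a *weak solution* if
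$$
\langle a',\mathbf w'-\mathbf w\rangle\ge0\quad\text{for all $\mathbf w'$ with $m'\ge0$ and all }a'\in A[\mathbf w'].
$$

**Proposition 7.1.** *The operator $A$ is monotone. Its weak solutions are exactly the triplets that solve Problem 2 for some $\mu$.*

*Proof.* The function
$$
\mathcal L(m;u,\varpi)=\sum_{k=0}^N\langle m_k,S_k-u_k\rangle+\langle\hat m,u_0\rangle-(\varpi,Q)
$$
is affine in $m$. For $m\ge0$, it is concave in $(u,\varpi)$, because $S_k$ is a minimum of affine functions. By Danskin's formula, $A=(\partial_m\mathcal L,-\partial_{(u,\varpi)}\mathcal L)$. Thus $A$ is monotone.

Problem 2 is the optimality system for a saddle point of $\mathcal L$. By monotonicity, its solutions are weak solutions.

Conversely, let $\mathbf w$ be a weak solution. Testing with $(m',u,\varpi)$ shows that $m$ minimizes $\mathcal L(\cdot;u,\varpi)$. Testing with $(m,u',\varpi')$ shows that $\mathcal L(m;\cdot)$ is nonincreasing along rays from $(u,\varpi)$. Hence $\mathbf w$ is a saddle point. ∎

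### 7.2. Convergence

We treat two regimes together. In the *general regime*, we assume only Assumptions 1–4 and set
$$
\delta=\Big(\frac{\rho^{r+1}}h+\frac{\rho^{r+2}}{h^2}\Big)^{2/(r+2)}.
$$
In the *smooth regime*, Assumption 5 also holds, $\rho/h$ is bounded by a fixed constant, and $\delta=h^r$. In both regimes, $\delta+h$ is assumed small.

**Lemma 7.2.** *In either regime, the following hold for $\varpi\in\mathcal B$ and $U_0=U_0[\varpi]$.*

*(i) $\big|\langle\hat m,U_0\rangle-\int U_0\bar m\big|\le C\min\{\delta,\rho^2\}$.*

*(ii) Some subsolution $(u,\varpi)$ satisfies $\langle\hat m,u_0\rangle\ge\int U_0\bar m-C\delta$.*

*(iii) For every subsolution $(u,\varpi)$ and every nonnegative $f\in C^r$ supported in $[-\bar R,\bar R]$,*
$$
\langle f^\rho,u_0-U_0\rangle\le C\|f\|_{C^r}\,\delta .
$$

*Proof.* By semiconcavity, the derivative of $(U_0-U_0(0))\bar m$ has uniformly bounded variation. The same is true of $\bar m'$. The trapezoidal rule therefore gives the bound $C\rho^2$ in (i).

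**Smooth regime.** Summing the weights in Lemma 5.1(i) gives the bound $C\rho^r$ in (i). By Lemma 5.6, $\|I[U_k]-U_k\|_\infty\le\eta:=C\rho^{r+1}$. Thus $u_k=U_k-(N-k)\eta$ proves (ii). For (iii), apply Corollary 5.4 in case (F2), with the optimal maps and $\phi_k=U_k$.

**General regime.** Put $w=\sqrt\delta$. Then $\rho\le w\le1$, which completes (i), and
$$
\Big(\frac\rho w\Big)^r\Big(\frac\rho h+\frac{\rho^2}{h^2}\Big)=w^2. \tag{7.1}
$$
Let $\omega_w$ be an even, nonnegative mollifier at scale $w$.

For (ii), we mollify a subsolution, as in Krylov's method [15]. Convolve the inequality $U_k(x)\le c_k(x,x+h\alpha)+U_{k+1}(x+h\alpha)$ in $x$, with $\alpha$ fixed. The functions $\phi_k=U_k*\omega_w$ satisfy
$$
\phi_k(x)\le c_k(x,y)+\phi_{k+1}(y)+Chw^2,\qquad\phi_N\le g+Cw^2 .
$$
By (7.1), $|I[\phi_k]-\phi_k|\le C\rho^{r+1}w^{-r}\le Chw^2$. Hence $u_k=\phi_k-C(1+T-t_k)w^2$ is a subsolution. The $O(\rho^2)$ quadrature bound also applies to $\phi_0$. Since $\bar m\in C_c^2$,
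$$
\int\phi_0\bar m=\int U_0\,(\bar m*\omega_w)=\int U_0\bar m+O(w^2).
$$
This proves (ii).

For (iii), write $f=\sum_af\chi_a$ at scale $w$. We move each of the $O(1/w)$ nonzero pieces rigidly. Let $(\xi_k)$ be a time-discrete optimal path from $aw$, and set $y_k(x)=x+\xi_{k+1}-\xi_k$. Let $J_a(x)$ be the cost of following these maps from $x$.

Let $\phi_k$ be the cost-to-go of the same policy after $V_j$ and $g$ are replaced by the larger functions $V_j*\omega_w+Cw^2$ and $g*\omega_w+Cw^2$. Then $\phi_0\le J_a+Cw^2$. Corollary 5.4 applies in case (F1), with $\Omega=\Omega_a$ and $\eta=C\rho^{r+1}w^{-r}$.

We have $\|f\chi_a\|_{C^r}\le Cw^{-r}\|f\|_{C^r}$ and $|(f\chi_a)^\rho|\le Cw\|f\|_\infty$. By (7.1),
$$
\langle(f\chi_a)^\rho,u_0-J_a\rangle\le C\|f\|_{C^r}w^3. \tag{7.2}
$$

It remains to compare $J_a$ with $U_0$. The function $\psi=U_0-Lx^2/2$ is concave. So is $J_a-Lx^2/2$, which touches $\psi$ from above at $aw$. Its tangent line there lies above both functions. Hence
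$$
0\le J_a-U_0\le w\,|\psi''|(\Omega_a)\quad\text{on }\Omega_a.
$$
The measure $|\psi''|$ has bounded mass on $[-\bar R-2,\bar R+2]$. Therefore
$$
\sum_a\langle(f\chi_a)^\rho,J_a-U_0\rangle\le C\|f\|_\infty w^2.
$$
Adding the inequalities (7.2) proves (iii). ∎

**Theorem 7.3.** *In either regime, if $\delta+h$ is small enough, every weak solution satisfies*
$$
|W_{\rho,h}-W|+\|\varpi-\varpi^*\|^2\le C(\delta+h^2), \tag{7.3}
$$
*and, for every $\varphi\in C^r$,*
$$
\big|\langle\hat m,\varphi\,(u_0-u^*(\cdot,0))\rangle\big|\le C\|\varphi\|_{C^r}\big(\delta+h^2+\|\varpi-\tilde\varpi\|\big). \tag{7.4}
$$
*Moreover, $m_{\lfloor t/h\rfloor}\rightharpoonup m^*(t)$, uniformly in $t$, as $\delta+h\to0$.*

In the general regime with $r\ge2$, the condition $\rho^2/h\to0$ implies $\delta\to0$. For $\rho\simeq h$, we have $\delta\simeq h^{2r/(r+2)}$.

*Proof.* Let $(\tilde u,\tilde\varpi)$ be the subsolution from Lemma 7.2(ii). Let $(u',\varpi')$ be any point of the segment joining it to $(u,\varpi)$. This point is a subsolution. By (4.5) and Lemma 5.5,
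$$
\langle\hat m,u_0'\rangle-(\varpi',Q)\ge D_h(\tilde\varpi)-C\delta\ge W-C(\delta+h^2).
$$
If $\varpi'\in\mathcal B$, then Lemmas 7.2 and 5.5, together with (3.1), give
$$
\langle\hat m,u_0'\rangle-(\varpi',Q)\le D_h(\varpi')+C\delta\le W-c\|\varpi'-\varpi^*\|^2+C(\delta+h^2).
$$
Since $\|\varpi'-\tilde\varpi\|\le\|\varpi'-\varpi^*\|$, the segment cannot reach $\partial\mathcal B$ when $\delta+h$ is small. Thus $\varpi\in\mathcal B$, and (7.3) follows. We also obtain
$$
\max_{\mathcal B}D_h-C\delta\le W_{\rho,h}\le D_h(\varpi)+C\delta. \tag{7.5}
$$

By (7.5) and Lemma 7.2(i), $\langle\hat m,u_0-U_0[\varpi]\rangle\ge-C\delta$. For $\|\varphi\|_{C^r}\le1$, apply Lemma 7.2(iii) with $f=(1\pm\varphi)\bar m$. This gives $|\langle\hat m,\varphi(u_0-U_0[\varpi])\rangle|\le C\delta$. Lemma 5.5 and the Lipschitz dependence of $U_0$ on the price now yield (7.4).

For the density, write $\alpha=(y-x)/h$. Since the cost is bounded, $\sum_kh\int\alpha^2d\mu_k\le C$. For smooth $\varphi$, equation (4.2) gives
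$$
\langle m_{k+1}-m_k,\varphi\rangle=h\int\alpha\,\varphi'(x)\,d\mu_k+O\Big(\rho^{r+1}+h^2\int\alpha^2d\mu_k\Big).
$$
The sum of the errors tends to zero. Along a subsequence, $m_{\lfloor t/h\rfloor}$ therefore converges weakly, uniformly in $t$, to a continuous curve $m(t)$ with $m(0)=\bar m$. We may also assume that the laws of $(t,x,\alpha)$ under $dt\otimes\mu_{\lfloor t/h\rfloor}$ converge.

Let $b(t,x)$ be the conditional mean of $\alpha$ under the limit. Then $m_t+(bm)_x=0$ and $\int b\,dm(t)=Q(t)$ for almost every $t$. Lower semicontinuity, Jensen's inequality and (7.3) give
$$
\int_0^T\!\!\int\big(l_0(b)+V\big)\,dm(t)\,dt+\int\bar u\,dm(T)\le W .
$$

We use the superposition principle [1, Theorem 8.2.1]. It states that a weakly continuous probability solution of the continuity equation with $\iint b^2\,dm\,dt<\infty$ consists of the time marginals of a probability on $H^1$ integral curves of $b$. Under this probability, the mean of $J(\cdot;\varpi^*)$ is at most
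$$
W+(\varpi^*,Q)=\int U[\varpi^*]\,\bar m .
$$
Hence almost every curve is optimal. Minimizers are unique for almost every starting point, so $m=m^*$. The whole sequence therefore converges. ∎

In the smooth regime, comparing with the cell averages $\tilde\varpi$ gives higher order. Let $W_h=\max D_h$ be the value of the problem that is discrete in time only.

**Theorem 7.4.** *Suppose that Assumptions 1–5 hold, that $\rho/h$ is bounded, and that $h$ is small. Then*
$$
|W_{\rho,h}-W_h|\le Ch^r,\qquad|W_h-W|\le Ch^2 .
$$
*Every weak solution satisfies*
$$
\|\varpi-\tilde\varpi\|+\max_k\sup_{\|\varphi\|_{C^{r+1}}\le1}\big|\langle m_k-m^*(t_k),\varphi\rangle\big|\le C\big(h^2+h^{r/2}\big).
$$

*Proof.* By (5.8), the maximum of $D_h$ is attained in $\mathcal B$. The bounds on the costs then follow from (7.5) and Lemma 5.5. By (7.5), $D_h(\varpi)\ge D_h(\tilde\varpi)-Ch^r$. Thus (5.8) gives the bound on the price.

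Let $y_k$ be the optimal maps at the price $\tilde\varpi$. Apply (4.4) with this price and $\phi_k=U_k[\tilde\varpi]$. The function $y\mapsto c_k(x,y)+U_{k+1}(y)$ is $(\kappa/h)$-convex, with minimum $U_k(x)$ at $y_k(x)$. Therefore
$$
\frac\kappa{2h}\sum_k\int|y-y_k(x)|^2d\mu_k\le W_{\rho,h}-D_h(\tilde\varpi)+Ch^r\le C(h^4+h^r).
$$
By the Cauchy–Schwarz inequality, $\sum_k\int|y-y_k(x)|\,d\mu_k\le C(h^2+h^{r/2})$.

Fix $n$ and $\varphi$. Set $\varphi_n=\varphi$ and $\varphi_k=\varphi_{k+1}\circ y_k$ for $k<n$. These functions are bounded in $C^{r+1}$. Hence
$$
\langle m_n,\varphi\rangle-\langle\hat m,\varphi_0\rangle=\sum_{k<n}\int\big(I[\varphi_{k+1}](y)-\varphi_{k+1}(y_k(x))\big)d\mu_k=O(h^2+h^{r/2}).
$$
Finally, $\langle\hat m,\varphi_0\rangle=\int\varphi_0\bar m+O(h^r)$. By Lemma 5.6(ii), $\int\varphi_0\bar m=\langle m^*(t_n),\varphi\rangle+O(h^2)$. ∎

## 8. Examples

We close with kernels covered by the theorems and with a lower bound for nonnegative kernels.

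### 8.1. Sign-changing kernels

Take $\rho=h$. Lagrange interpolation on any fixed stencil of $r+1$ consecutive nodes that contains the cell satisfies Assumption 4. Without convexity, Theorem 7.3 gives order $6/5$ in the cost for cubic rules, and order $10/7$ for quintic rules.

The four-point cubic convolution kernel of Keys [8] has $r=2$ and belongs to $C^{1,1}$. For smooth convex data, it gives second order in the cost.

Smooth kernels exist for every $r$. Choose $\zeta\in C_c^\infty(-1,1)$ with $\zeta=1$ on $[0,\frac12]$ and $\sum_j\zeta(\cdot-j)=1$. On the unit grid, let $P_j$ be the polynomial that interpolates $f$ at $j,\dots,j+r$, and set
$$
I[f]=\sum_j\zeta(\cdot-j)P_j.
$$
This rule has a $C^\infty$ kernel that satisfies Assumption 4. For $r=4$ and $f(j)=(-1)^j$, Newton's formula gives
$$
I[f]\big(j+\tfrac12\big)=(-1)^j\sum_{n=0}^4\binom{1/2}{n}(-2)^n=-\frac{13}8(-1)^j .
$$
At Courant number $1/2$, the linear SL scheme thus amplifies this mode by $(13/8)^N$. Nevertheless, for smooth convex data, Theorem 7.4 gives second-order accuracy for the price of every weak solution.

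### 8.2. Nonnegative kernels

The next result is a form of Godunov's barrier for Problem 2. It covers the piecewise linear kernel of [2].

**Proposition 8.1.** *Let $T=1$, $l_0(\alpha)=\alpha^2/2$, $V=0$, $\bar u(x)=\frac1{10}\sqrt{1+x^2}$, $Q=\frac12$ and $\rho=h$. If $\beta\ge0$, then $W_{\rho,h}\ge W+ch$ for small $h$.*

*Proof.* In (2.1), $|p|\le\frac1{10}$, so the balance condition gives $|\varpi^*+\frac12|\le\frac1{10}$. Let $U_k$ and $y_k$ correspond to the price $\tilde\varpi$. Since $|U_k'|\le\frac1{10}$, we have $y_k(x)-x\in[0.3h,0.7h]$. Thus $\operatorname{dist}(y_k(x),\rho\mathbb Z)\ge0.3h$ at every node $x$.

Moreover, $U_k''=(U_{k+1}''\circ y_k)\,y_k'$ and $(1+h)^{-1}\le y_k'\le1$. Hence $U_k''\ge c$ on $[-R,R]$. Since $\beta\ge0$, we have $Y\subset[-R,R]$ and
$$
I[U_{k+1}](y)-U_{k+1}(y)\ge c\sum_j\beta_j(y)(x_j-y)^2\ge c\operatorname{dist}(y,\rho\mathbb Z)^2 .
$$

Take $\phi_k=U_k$ in (4.4). Each integrand in the sum is at least
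$$
\frac{|y-y_k(x)|^2}{2h}+c\operatorname{dist}(y,\rho\mathbb Z)^2\ge c'h^2 .
$$
There are $1/h$ terms, and each $\mu_k$ is a probability. By Lemmas 5.5 and 7.2(i), the remaining part of (4.4) is at least $W-Ch^2$. ∎
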